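# Implicit Payment Computation via Threshold Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babaioff, Kleinberg and Slivkins proved that every monotone allocation rule on a single-parameter domain can be turned into a truthful-in-expectation mechanism that calls the rule once and rarely changes its outcome. Their proof estimates Myerson's payment integral with a recursive sampler, built to be a fixed point of its own effect on the allocation. We give a short proof that needs neither the payment formula nor a fixed point. By linearity, it suffices to consider one agent who wins when her bid clears a threshold. For positive types, truthfulness is then the weighted AM–GM inequality. For arbitrary types, we truncate the bid at a random cap and charge the cap's virtual value when it binds, so that in expectation the agent faces a posted price. The proof gives the original bounds on running time, error probability and payments.

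## 1. Introduction

A truthful payment usually depends on what an agent would have received at other bids. Finding this out can be expensive. It is impossible when the allocation rule interacts with the world and cannot be replayed. The main theorem of Babaioff, Kleinberg and Slivkins [2015], henceforth BKS, removes this obstacle: if each bid may be changed with a small probability $\mu$, then one run of the allocation rule is enough.

### 1.1. Single-call mechanisms

The proof in BKS has to resolve a circularity. Bids are perturbed in order to estimate a payment integral, but perturbing them changes the integral. BKS therefore define *self-resampling procedures*, which output two correlated bids obeying a fixed-point condition. They construct one by recursion and carry it to other type spaces by a change of variables. A further coupling argument, in their appendix, puts it in closed form.

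**Our contributions.** We prove the theorem by computing the agent's utility directly. Our mechanism gives each agent a modified bid and a price per unit, both chosen before the allocation rule is called. Her utility is then linear in the allocation rule, so only threshold rules need checking. If her type is $v$ and her bid $b$ clears the threshold $\theta$, her expected utility turns out to be

$$
v-(\theta/b)^{1-\mu}\bigl(\mu v+(1-\mu)b\bigr)
\qquad\text{or}\qquad
(v-\theta)\,S(\theta).
$$

The first expression belongs to the BKS mechanism for positive types, and AM–GM shows that $b=v$ maximizes it. The second belongs to a random cap with tail function $S$, which works on every interval of types. It does not depend on $b$ at all.

These two calculations replace the payment characterization, the integral estimator, and the whole construction of self-resampling procedures. The only outside facts used are Tonelli's theorem, AM–GM and the fundamental theorem of calculus. We do not revisit the other results of BKS, on welfare, bandits and multi-parameter domains.

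### 1.2. Map of the paper

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the entire proof. Section 5, on which nothing else depends, covers the axiomatic form in which BKS also state their theorem. Section 6 poses an open question.

## 2. Related work

Myerson [1981] and Archer and Tardos [2001] characterized truthful single-parameter mechanisms by monotonicity and an integral formula for payments. Archer et al. [2004] estimated the integral with one extra call per agent, and BKS eliminated the extra calls.

The closest work is BKS itself (Theorems 4.1 and 4.5 there). Both the theorem and the mechanism for positive types are theirs. The closed form of that mechanism, including the shift used in our Algorithm 1, appears in Shnayder et al. [2012], who take its truthfulness from BKS. Wilkens and Sivan [2012] characterize single-call reductions for bounded monotone rules through the distribution of the modified bids, and prove the BKS tradeoff optimal in the worst case. The idea of looking beyond self-resampling is thus already present in their work.

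Shortcuts are known for weaker statements. BKS report one due to Segal that uses two calls, and one due to Hartline for Bayesian incentive-compatibility. One can also occasionally replace the bid by an independent draw from a fixed distribution; compare Hartline et al. [2019, Section 8]. The rebate then does not scale with the bid, so the payment bound is lost. Moreover, arbitrarily low types are then served with probability bounded away from zero, which rules out truthful, individually rational payments when types are unbounded below. Our cap is also drawn independently of the bid, but it never raises the bid.

Writing a monotone rule as a mixture of threshold rules is standard; see Roth and Schoenebeck [2012, Section 3] for one instance. The identity behind Equation (3) is Myerson's relation between virtual values and posted-price revenue, in the marginal-revenue form of Bulow and Roberts [1989]. To our knowledge, the AM–GM argument and the use of a random cap for this theorem are new.

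## 3. Preliminaries

**Single-parameter domains.** There are $n$ agents. Agent $i$ has a private type $v_i$ in a nonempty open interval $\mathcal T_i\subseteq\mathbb R$, possibly unbounded, and submits a bid $b_i\in\mathcal T_i$. Each outcome gives her a nonnegative amount of a good. Her utility is $v_i$ times this amount, minus her payment.

An allocation rule $\mathcal A$ maps bid vectors to outcomes. It may depend on its own random seed $w$ and on a random seed $r$ of nature. We write $\mathcal A_i(b;w,r)$ for the amount given to agent $i$, and $\mathcal A_i(b)<\infty$ for its expectation. All maps are measurable. The rule is *monotone* if $\mathcal A_i(b_{-i},b_i)$ is nondecreasing in $b_i$ for all $i$ and $b_{-i}$.

**Mechanism properties.** A mechanism is *truthful* if bidding her type maximizes each agent's expected utility, whatever the others bid. As in BKS, this presupposes that the expectations exist; see the remarks in Section 4.4. A mechanism is *individually rational* if truthful bidding gives nonnegative expected utility. It has *no positive transfers* if expected payments are nonnegative.

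A property holds *ex-post* if it holds for each fixed seed of nature, and *universally* if it holds for each fixed seed of the mechanism. Throughout, $\mu\in(0,1)$ is a parameter.

## 4. The generic transformation for single-parameter domains

**Theorem 4.1 (Informal).** *Every monotone allocation rule can be made into a truthful mechanism that calls the rule once, changes each bid with probability at most $\mu$, and never leaves a truthful agent with a loss. An agent with positive types is never paid more than $1/\mu-1$ times her reported value for the outcome.*

The formal version is Theorem 4.6. Its proof has three parts, each concerning a single agent:

1. a reduction to threshold rules;
2. a procedure for positive types, which gives the payment guarantees;
3. a procedure for arbitrary types.

Until Section 4.4 we drop the agent's index and write her type space as $I=(\ell,h)$, with $-\infty\le\ell<h\le\infty$.

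### 4.1. Reduction to threshold rules

**Definition 4.2.** A *pricing procedure* is a randomized algorithm that maps a bid $b\in I$ to a modified bid $x\in I$ and a unit price $p\in\mathbb R$, with $x\le b$ and $p\le b$. For nondecreasing $a:I\to[0,\infty)$, put

$$
u_a(v,b)=\mathbb E\bigl[(v-p)\,a(x)\bigr].
$$

The procedure is *truthful* if $u_a(v,b)\le u_a(v,v)$ for all such $a$ and all $v,b\in I$.

The expectation exists in $(-\infty,\infty]$, because $(v-p)a(x)$ is the sum of the bounded term $(v-b)a(x)$ and the nonnegative term $(b-p)a(x)$.

A *threshold rule* is the indicator of a nonempty upward-closed set $W\subseteq I$. Its threshold is $\theta=\inf W$, and we denote its utility function by $u_W$.

**Lemma 4.3.** *Suppose that for every threshold rule and every type $v$ there is a value $U\in(-\infty,\infty]$, with the same sign as $v-\theta$, such that*

$$
u_W(v,b)\le U\quad\text{for all } b\in W,\quad\text{with equality if } b=v .
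$$

*Then the pricing procedure is truthful.*

*Proof.* Consider a threshold rule first. Bids outside $W$ earn $0$, since $x\le b$. If $v\in W$, then $v\ge\theta$ and bidding $v$ earns $U\ge0$. If $v\notin W$, then $v\le\theta$ and bidding $v$ earns $0\ge U$. In both cases $v$ is an optimal bid.

For general $a$, the sets $W_s=\{t\in I:a(t)>s\}$ are upward-closed, and $a=\int_0^\infty \mathbf 1_{W_s}\,ds$. Tonelli's theorem, applied to $a(x)$ and to $(b-p)a(x)$, gives

$$
u_a(v,b)=\int_0^\infty u_{W_s}(v,b)\,ds, \tag{1}
$$

where empty sets contribute $0$. The bid $b=v$ maximizes the integrand for every $s$. ∎

### 4.2. Positive types

> **Algorithm 1: Rescale** (for $\ell\ge0$).
>
> 1. With probability $1-\mu$, output $x=p=b$.
> 2. Otherwise draw $\gamma$ uniformly from $(0,1)$, and output $x=\ell+(b-\ell)\,\gamma^{1/(1-\mu)}$ and $p=b-(b-\ell)/\mu$.

**Proposition 4.4.** *Rescale is a truthful pricing procedure, and $\mathbb E[p\,a(x)]\ge0$ for every nondecreasing $a:I\to[0,\infty)$.*

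*Proof.* Subtracting $\ell$ from all types, bids and prices preserves utilities and can only lower payments. So assume $\ell=0$, and fix a threshold rule and a bid $b\in W$.

Since $\mathbb E[p]=0$, an agent who always won would have expected utility $v$. She loses only in step 2, with overall probability $\mu(\theta/b)^{1-\mu}$, and she then forgoes $v-p=v-b+b/\mu$. Hence

$$
u_W(v,b)=v-(\theta/b)^{1-\mu}\bigl(\mu v+(1-\mu)b\bigr)\ \le\ v-\theta^{1-\mu}v^{\mu}. \tag{2}
$$

The last step is the AM–GM inequality $\mu v+(1-\mu)b\ge v^\mu b^{1-\mu}$, which is an equality at $b=v$. The right side of (2) has the sign of $v-\theta$, so Lemma 4.3 applies. Finally,

$$
\mathbb E[p\,a(x)]=(1-\mu)\,b\,\bigl(a(b)-\mathbb E[a(x)\mid x<b]\bigr)\ge0. \qquad ∎
$$

### 4.3. Arbitrary types

Let $G$ be a distribution function on $I$ with a continuous positive density, and put $S=1-\mu G$. For definiteness, take the logistic distribution $1/(1+e^{-t})$ conditioned on $I$, which can be sampled by an explicit inversion.

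> **Algorithm 2: Cap** (for any $I$).
>
> 1. With probability $\mu$ draw $z$ from $G$. Otherwise set $z=+\infty$.
> 2. If $z\ge b$, output $x=p=b$.
> 3. If $z<b$, output $x=z$ and $p=z+S(z)/S'(z)$.

On $I$, the cap $z$ has tail function $S$ and density $-S'$. The price in step 3 is its virtual value.

**Proposition 4.5.** *Cap is a truthful pricing procedure.*

*Proof.* We have $p\le x\le b$ because $S>0>S'$. Fix a threshold rule and a bid $b\in W$. Adding the contributions of steps 2 and 3,

$$
u_W(v,b)=(v-b)S(b)-\int_\theta^b\bigl((v-t)S'(t)-S(t)\bigr)\,dt=(v-\theta)\,S(\theta), \tag{3}
$$

since the integrand is the derivative of $(v-t)S(t)$. Here $S(\ell)=1$, and the value is $+\infty$ if $\theta=-\infty$. The right side does not depend on $b$ and has the sign of $v-\theta$, so Lemma 4.3 applies. ∎

### 4.4. The generic transformation

> **Mechanism 3.**
>
> 1. For each agent $i$, obtain $(x_i,p_i)$ from $b_i$ using fresh independent randomness. Use Rescale if $\mathcal T_i\subseteq(0,\infty)$, and Cap otherwise.
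> 2. Run $\mathcal A$ on $x=(x_1,\dots,x_n)$ and implement its outcome.
> 3. Charge each agent $i$ the amount $p_i\,\mathcal A_i(x;w,r)$.

**Theorem 4.6.** *Let $\mathcal A$ be a monotone allocation rule on any single-parameter domain, and let $\mu\in(0,1)$. Mechanism 3 calls $\mathcal A$ once. Its other steps take $O(n)$ time and are the same for every $\mathcal A$. Moreover:*

*(a) It is truthful and universally ex-post individually rational.*

*(b) For every bid vector $b$ and every seed of nature, its outcome equals that of $\mathcal A$ on $b$ with probability at least $1-n\mu$.*

*(c) If all types are positive, it has no positive transfers, and in every realization it pays agent $i$ at most $b_i\,\mathcal A_i(x;w,r)\,(1/\mu-1)$.*

*If $\mathcal A$ is ex-post monotone, then truthfulness and no positive transfers hold ex-post.*

We make three remarks on the statement.

- *Running time.* A uniform sample, an arithmetic operation, an exponential and a logarithm each count as one step.

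- *Finiteness.* We prove the truthfulness inequality conditionally on $x_{-i}$, where both sides always exist. By (1)–(3), the conditional utility is at most $\int_{\inf\mathcal T_i}^{v_i}\mathcal A_i(x_{-i},t)\,dt$. This is finite when $\mathcal T_i$ is bounded below. Otherwise its finiteness is the usual integrability condition on $\mathcal A$, which BKS list in their Theorem 3.2.

- *Ex-post transfers.* BKS write "ex-post" in part (c) without explicitly assuming ex-post monotonicity. The assumption is needed for their mechanism too. Take one agent with types in $(0,\infty)$, and let nature toss a fair coin. The rule allocates a unit to bids below $1$ on heads, and to all other bids on tails. It is monotone, as its expectation is constant. On heads, an agent bidding $2$ wins only when her bid is lowered, so her expected payment is negative.

*Proof of Theorem 4.6.* Steps 1 and 3 take constant time per agent and use only the bids, the type spaces and the realized outcome.

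Fix $i$ and $b_{-i}$. The vector $x_{-i}$ is independent of $(x_i,p_i)$, and its distribution does not depend on $b_i$. Condition on it, and put $a(t)=\mathcal A_i(x_{-i},t)$, a nonnegative nondecreasing function. The seeds $(w,r)$ are independent of step 1. So agent $i$ has conditional expected utility $u_a(v_i,b_i)$ and conditional expected payment $\mathbb E[p_i\,a(x_i)]$. Propositions 4.4 and 4.5, averaged over $x_{-i}$, give truthfulness and, for positive types, no positive transfers. If $\mathcal A$ is ex-post monotone, the same argument applies with $r$ fixed.

A truthful agent's realized utility is $(b_i-p_i)\,\mathcal A_i(x;w,r)\ge0$, which completes (a). Each bid is changed with probability at most $\mu$, so a union bound gives (b). Rescale always outputs $p_i\ge b_i-b_i/\mu$, which completes (c). ∎

## 5. Extension to self-resampling procedures

BKS state their formal theorem for an arbitrary self-resampling procedure. For completeness we show that these are truthful pricing procedures too, so that this form of the theorem is also covered. The calculation in this section is theirs.

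A self-resampling procedure maps $b\in I$ to a random pair $(x,y)\in I^2$ with four properties.

1. For each fixed seed, $x$ and $y$ are nondecreasing in $b$.
2. With probability $1-\mu$ we have $x=y=b$, and otherwise $x\le y<b$.
3. Given $y=t<b$, the output $x$ has the distribution that it has on input $t$.
4. Given $y<b$, the output $y$ has a density $f_b$ on $(\ell,b)$. We take $f_b$ to be positive, since the BKS payment divides by it.

The BKS mechanism is Mechanism 3 with modified bid $x$ and unit price $p=b-1/(\mu f_b(y))$ if $y<b$, and $p=b$ otherwise.

**Proposition 5.1.** *This pricing procedure is truthful. If $\ell\ge0$, then $\mathbb E[p\,a(x)]\ge0$ for every nondecreasing $a:I\to[0,\infty)$.*

*Proof.* Let $q(b)=\mathbb E[a(x)]$ on input $b$. It is nondecreasing by property 1. Conditioning on $y$ and using properties 2–4 gives $\mathbb E[(b-p)a(x)]=\int_\ell^b q$. Therefore

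$$
u_a(v,b)=(v-b)\,q(b)+\int_\ell^b q\ \le\ \int_\ell^v q=u_a(v,v).
$$

The expected payment is $b\,q(b)-\int_\ell^b q$, which is nonnegative if $\ell\ge0$. ∎

The proof of Theorem 4.6 now gives (a) and (b) for any self-resampling procedures. BKS claim (c) for their canonical procedure on $(0,\infty)$, which draws $y$ uniformly from $(0,b)$. There $p\in\{b,\,b-b/\mu\}$, so (c) follows as well.

This route yields a mechanism only after self-resampling procedures have been constructed on every interval. That is the work Section 4 avoids, and it takes some care. BKS (Section 4.4) apply a change of variables $H(\cdot,b)$ to the canonical outputs on bid $1$. This preserves property 3 when $H(zz',b)=H(z,H(z',b))$, but not for every $H$ they allow. For example, take $H(z,b)=b+1-1/z$ on $I=\mathbb R$. Given $y=t<b$, the gap $t-x$ is distributed as $1+b-t$ times the gap on input $t$, which violates property 3.

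## 6. Open questions

**Choosing the cap.** Proposition 4.5 holds for every $G$, but the choice affects both welfare and the variance of payments. For negative types, BKS separately prove a multiplicative bound on social cost for one particular procedure, and we claim no such bound for Cap. On a given domain of negative types, which cap gives the best tradeoff between cost and variance, and how does it compare with self-resampling?
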